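# The Exact Cost of Uniform Regression Function Estimation in Noisy Optimization over Balanced Convex Classes

Claude

*Autonomous unpublished manuscript*

***Abstract*—Let a regression function belong to a known compact, convex, balanced class of continuous functions on a compact metric space. Suppose that sequential search in Gaussian noise finds its minimum with worst-case expected error $O(n^{-a})$, $0<a\le 1/2$. It is shown that the whole function can then be estimated with expected uniform error $O(n^{-a/2-a^2})$ from $n$ independent observations with a suitable common sampling distribution, under any noise of bounded variance. The exponent cannot be improved for any $a$. This remains so if the estimate may sample sequentially, or if the nonsequential method need only find the minimum. For unit balls of reproducing kernel Hilbert spaces, the sharp exponent for nonsequential methods is $2a/(3-2a)$.**

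## I. Introduction

Suppose that a function $Q$ must be minimized over a set $B$, and that only noisy values of $Q$ can be observed. One may search sequentially, placing each observation in the light of the earlier ones. One may also scatter the observations independently over $B$, construct an estimate $q_n$ of $Q$, and take a minimizer $X_n^*$ of $q_n$. The second method rests on the inequality

$$Q(X_n^*)-\min Q\le 2\|q_n-Q\|_\infty .$$

Devroye [1] proved the uniform consistency of nearest neighbor estimates and showed that any uniformly consistent estimate yields a convergent random search. He also suggested that sequential sampling may save observations.

The second method appears to be wasteful in two ways. It ignores the data when sampling, and it learns $Q$ everywhere although only one point is wanted. We ask how large the waste can be. Equivalently, we ask for a converse to the optimization theorem of [1]: *if the minimum can be found quickly by any method at all, how quickly can the function be estimated uniformly?* We answer this for classes of functions that are convex and balanced, that is, closed under a change of sign. Such classes arise whenever the prior knowledge consists of bounds on norms of $Q$.

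For exact observations and deterministic methods the answer is classical. Up to constant factors, sequential sampling does not help, and optimization is as hard as uniform approximation [2]–[5]. For exact observations and randomized methods, polynomial bounds on the possible gain were obtained by Krieg, Novak, and Ullrich [6] for approximation and by Krieg [7] for optimization. The bounds of [6] lose $1$ in the exponent of convergence, or $1/2$ for Hilbert balls. In the presence of noise, the exponent itself is at most $1/2$.

With noise, nonsequential sampling is optimal up to logarithms in the worst case over a Hölder class (see [8]). This is not true of every class. Maiti, Xu, and Jamieson [9] constructed finite-dimensional linear models in which sequential search saves a power of the dimension. For general convex models, Chen *et al.* [10] determined the complexity of sequential decision making up to polynomial factors. These results do not identify the rate of uniform estimation that a given rate of search implies.

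We show that a search rate $n^{-a}$ implies the uniform rate

$$n^{-(a/2+a^2)},$$

and in general nothing better. Moreover, the two kinds of waste do not add up in the worst case. Either one alone can reduce the exponent to $a/2+a^2$, and both together never reduce it further.

The errors to be compared are defined in Section II, and the main inequality is given in Section III. Section IV treats Hilbert balls and domains of limited entropy. Section V shows that all the exponents are exact, and Section VI returns to crude search and convergence with probability one. The proofs are collected in the Appendix.

## II. Search Errors and Estimation Errors

The following condition is assumed throughout.

*Condition C1:* $B$ is a compact metric space, and $\mathcal F$ is a nonempty class of continuous functions $Q:B\to[-1,1]$. The class is convex, is compact in the supremum norm, and contains $-Q$ whenever it contains $Q$.

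A *procedure* with $n$ observations has a random seed at its disposal. For $t=1,\dots,n$, it chooses $X_t\in B$ as a measurable function of the seed and the earlier observations, and it receives

$$Y_t=Q(X_t)+Z_t,$$

where the $Z_t$ are independent standard normal variables. It ends by producing either a point $X_n^*$ or a function $q_n$. It is *nonsequential* if the $X_t$ depend on the seed only. Procedures may depend on $\mathcal F$ and $n$. Define

$$S_n=\inf\ \sup_{Q\in\mathcal F}E\{Q(X_n^*)-\min Q\},\qquad A_n=\inf\ \sup_{Q\in\mathcal F}E\|q_n-Q\|_\infty ,$$

where the infima are over all procedures. Let $N_n$ be defined like $S_n$, but with nonsequential procedures only.

The fourth error belongs to the model of [1]. The pairs $(X_t,Y_t)$ are independent, and $X_t$ has distribution $G$. Given $X_t=x$, the variable $Y_t$ has an unknown distribution $F_x$ with mean $Q(x)$ and variance at most one. We call this $L_2$ *noise*, and put

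$$U_n=\inf_{G,\,q_n}\ \sup_{Q\in\mathcal F,\ \{F_x\}}E\|q_n-Q\|_\infty .$$

The estimate may again use a seed. The bounds on $|Q|$ and on the variance are only normalizations. Other bounds are handled by dividing the observations by a constant, which shrinks the class.

The definitions give

$$S_n\le N_n\le 2U_n,\qquad S_n\le 2A_n\le 2U_n. \tag{1}$$

Our aim is to bound $U_n$, at the top of both chains, by the errors $S_n$ at the bottom. Below, $K$ denotes a universal constant. We write $u_n\asymp v_n$ if $u_n=O(v_n)$ and $v_n=O(u_n)$.

## III. Estimation over Balanced Convex Classes

*Theorem 1:* If condition C1 holds, then for all $1\le n\le m$,

$$U_m\le K\left[S_n\left(1+\frac{nS_m}{\sqrt m}\right)+\frac1{\sqrt m}\right]. \tag{2}$$

In particular, if $S_n=O(n^{-a})$ with $0<a\le1/2$, then

$$U_n=O\big(n^{-(a/2+a^2)}\big).$$

The restriction $a\le 1/2$ loses nothing, since a faster search is possible only if every member of $\mathcal F$ is constant (see Lemma 3). At $a=1/2$ there is no loss in the rate. *If the minimum can be found at the rate $n^{-1/2}$, then the entire function can be recovered at that rate, without feedback and under any $L_2$ noise.*

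The sampling distribution has a simple description. After discretizing $B$, run good sequential searches of lengths $n$ and $m$ on pure noise, and record where they sample. Then $G$ is a mixture of these two sampling distributions and the uniform one. The estimate is obtained from a minimax theorem. It is not a nearest neighbor estimate, and we make no claim about the cost of computing it.

The proof runs the sequential search on half the difference of two functions drawn from the posterior distribution given $m$ independent observations. This random function is subgaussian, so a search can find a large value of it only by acquiring much information. The obvious bound of $n/2$ nats for $n$ observations leads to the exponent $a/2$. The main step, Lemma 2, shows that the search acquires only $O(n(S_m^2+1/m))$ nats, however it adapts to the data. This accounts for the term $a^2$.

Convexity alone would not suffice. For the convex 1-Lipschitz functions from $[0,1]^d$ to $[-1,1]$, sequential search attains $n^{-1/2}$ up to logarithms [11]. This class contains all small perturbations, with bounded second derivatives, of a fixed quadratic. The usual two-point bound therefore limits the exponent of $U_n$ to $2/(4+d)$.

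## IV. Estimation with Additional Structure

In kernel methods for optimization, the class is usually of the following type.

*Condition C2:* $B$ is a compact metric space, and $\mathcal F$ is the unit ball of a reproducing kernel Hilbert space on $B$ whose kernel is continuous and bounded by one.

Condition C2 implies C1. Nothing is assumed about the eigenvalues or eigenfunctions of the kernel.

*Theorem 2:* If condition C2 holds, then for all $1\le n\le m$,

$$U_m\le K\left[S_n\left(1+\frac{n^{3/2}S_n}{m}\right)+\frac1{\sqrt m}\right]. \tag{3}$$

In particular, if $S_n=O(n^{-a})$ with $0<a\le1/2$, then $U_n=O(n^{-2a/(3-2a)})$.

The size of the domain gives a third, more elementary bound, similar in spirit to the covering bounds of [10]. Let $H(\eta)$ be the logarithm of the least number of cells in a partition of $B$ such that every $Q\in\mathcal F$ varies by at most $\eta$ on each cell.

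*Theorem 3:* If condition C1 holds, then for all $1\le n\le m$ and $\eta>0$,

$$U_m\le K\left[S_n\left(1+\sqrt{nH(\eta)/m}\right)+\eta+\frac1{\sqrt m}\right]. \tag{4}$$

In particular, if $S_n=O(n^{-a})$ with $0<a\le 1/2$ and $H(\eta)=O(\eta^{-\gamma})$ with $\gamma>0$, then $U_n=O(n^{-a/(1+a\gamma)})$.

If $B\subset R^d$ and the members of $\mathcal F$ satisfy a common Lipschitz condition, then $H(\eta)=O(\log(1/\eta))$. In that case (4) turns $S_n=O(n^{-a})$ into $U_n=O((\log n/n)^a)$. A polynomial advantage for sequential search thus requires rougher functions or a domain of unbounded dimension.

## V. Sharpness of the Rates of Convergence

For $0<a<1/2$, put

$$\gamma_1=\frac{1-2a}{a(1+2a)},\qquad \gamma_2=\frac{1-2a}{2a}.$$

Then $\gamma_2<\gamma_1$. The exponent $a/(1+a\gamma)$ equals $a/2+a^2$ at $\gamma=\gamma_1$, and it equals $2a/(3-2a)$ at $\gamma=\gamma_2$.

*Theorem 4:* Let $0<a<1/2$, $\gamma>0$, and $b=a/(1+a\gamma)$.

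i) If $\gamma\le\gamma_1$, there is a class satisfying C1 for which $H(\eta)=O(\eta^{-\gamma})$ and

$$S_n\asymp n^{-a},\qquad N_n\asymp A_n\asymp U_n\asymp n^{-b}.$$

ii) If $\gamma\le\gamma_2$, there is a class satisfying C2 for which $H(\eta)=O(\eta^{-\gamma})$ and

$$S_n\asymp n^{-a},\qquad N_n\asymp U_n\asymp n^{-b}.$$

In each case one class serves for all $n$. The three polynomial rates in Theorems 1–3 are therefore exact, with no logarithmic gap.

As an illustration, suppose that sequential search reaches accuracy $\epsilon$ with $O(\epsilon^{-4})$ observations. A uniform estimate of the same accuracy then needs $O(\epsilon^{-16/3})$ independent observations, and $O(\epsilon^{-5})$ for a Hilbert ball. Both orders occur.

The examples build on an idea of [9]: a sequential method can compare the norms of many orthogonal blocks cheaply, and then learn only the best block. To reach the exponent of Theorem 1, we add points at which $Q$ is small but informative. Their amplitude is limited because the search must also minimize over these points when higher accuracy is demanded. This is the reason why two sample sizes appear in (2).

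## VI. An Application in Optimization

In the definition of $U_n$, the distribution $G$ may change with $n$. Crude search uses one distribution indefinitely. This does not affect the exponent.

*Theorem 5:* Let condition C1 hold, and let $S_n=O(n^{-a})$ with $0<a\le1/2$. There exist a single distribution $G$ and estimates $q_n$, with minimizers $X_n^*$, such that under independent sampling from $G$,

$$n^{c}\|q_n-Q\|_\infty\to0\qquad\text{and}\qquad n^{c}\big(Q(X_n^*)-\min Q\big)\to0$$

with probability one, for every $Q\in\mathcal F$, every $L_2$ noise, and every $c<a/2+a^2$. Under condition C2, the same holds for every $c<2a/(3-2a)$.

Thus, on these classes, any polynomially convergent search can be replaced by a polynomially convergent crude search, all of whose observations can be made in parallel. The same data yield an estimate of the entire function.

## Appendix

Write $\operatorname{osc}f=\max f-\min f$, and let $I(\cdot\,;\cdot)$ denote mutual information in nats. The *record* $T_t$ of a procedure consists of its seed and its first $t$ observations. A random vector $\xi$ in a Euclidean space is *$\tau$-subgaussian* if

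$$Ee^{\langle g,\xi\rangle}\le e^{\tau^2\|g\|^2/2}\qquad\text{for all }g.$$

This implies $E\langle g,\xi\rangle=0$ and $E\langle g,\xi\rangle^2\le\tau^2\|g\|^2$. The first lemma is a standard information inequality (compare [12]).

*Lemma 1:* Let $\xi$ be $\tau$-subgaussian with finitely many values, and let $T$ be any random element. For every square integrable vector $M=M(T)$,

$$E\langle M,\xi\rangle\le\tau\sqrt{2I(\xi;T)\,E\|M\|^2}.$$

In particular, $E\|E\{\xi\mid T\}\|^2\le2\tau^2I(\xi;T)$.

*Proof:* Apply the variational inequality for relative entropy to the conditional law of $\xi$ given $T$, and average. For each $\lambda>0$ this gives

$$\lambda E\langle M,\xi\rangle\le I(\xi;T)+\lambda^2\tau^2E\|M\|^2/2.$$

Optimize over $\lambda$. For the last assertion take $M=E\{\xi\mid T\}$. Q.E.D.

The next lemma limits what feedback can achieve. Bounds of this kind for exactly linear measurements of a vector with independent coordinates appear in [13]. Here the coordinates may be dependent, and linearity need only be approximate.

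*Lemma 2:* Let $\xi$ be $\tau$-subgaussian with finitely many values. Let $Q$ be determined by $\xi$, with $|Q|\le1$. Suppose there are nonrandom vectors $v_x$, measurable in $x$, such that

$$\|v_x\|\le\Lambda,\qquad |Q(x)-\langle v_x,\xi\rangle|\le\beta\qquad\text{for all }x.$$

Then every procedure satisfies

$$2I(\xi;T_n)\le n(\sqrt2\,\tau\Lambda+\beta)^2 .$$

*Proof:* Put

$$e_t=Q(X_t)-E\{Q(X_t)\mid T_{t-1}\},\qquad V=\sum_{t=1}^nEe_t^2 .$$

Given $T_{t-1}$, compare the law of $Y_t$ given $\xi$ with the normal law of variance one centered at $E\{Y_t\mid T_{t-1}\}$. The relative entropy is $e_t^2/2$. The chain rule therefore gives $2I(\xi;T_n)\le V$.

The innovations $w_t=Y_t-E\{Y_t\mid T_{t-1}\}=e_t+Z_t$ are martingale differences, and $Ew_t^2=1+Ee_t^2\le2$. Hence $M=\sum_tw_tv_{X_t}$ is a function of $T_n$ with $E\|M\|^2\le2n\Lambda^2$.

Let $r_t=Q(X_t)-\langle v_{X_t},\xi\rangle$. Since $Z_t$ is independent of $(\xi,T_{t-1})$,

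$$V=\sum_tE\{w_tQ(X_t)\}=E\langle M,\xi\rangle+\sum_tE\{e_tr_t\}.$$

By Lemma 1 and the Cauchy–Schwarz inequality,

$$V\le\tau\sqrt{2n\Lambda^2V}+\beta\sqrt{nV}.$$

Thus $V\le n(\sqrt2\tau\Lambda+\beta)^2$. Q.E.D.

The *null distribution* of a procedure is the average of the laws of $X_1,\dots,X_n$ when $Q=0$. The following lemma is a two-point argument of the type used in [10].

*Lemma 3:* Suppose that a search procedure with $n$ observations has worst-case error at most $\epsilon$ and null distribution $G_n$. Let $G$ be a distribution with $G\ge G_n/3$, and let $\|\cdot\|$ be the norm of $L_2(G)$. Then

$$\operatorname{osc}f\le4\epsilon\,(1+4\sqrt n\,\|f\|),\qquad f\in\mathcal F. \tag{5}$$

*Proof:* Suppose first that $\sqrt n\|f\|\le1/4$. Let $P_f$ be the law of the record when $Q=f$. The relative entropy of $P_0$ with respect to $P_{\pm f}$ is $(n/2)\int f^2dG_n\le3/32$. By Pinsker's inequality, both total variation distances are at most $1/4$. The error guarantees for $f$ and $-f$ give

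$$\epsilon\ge E_0\{f(X_n^*)-\min f\}-\tfrac14\operatorname{osc}f,$$

$$\epsilon\ge E_0\{\max f-f(X_n^*)\}-\tfrac14\operatorname{osc}f.$$

Adding these yields $\operatorname{osc}f\le4\epsilon$. In general, apply this to $f/(1+4\sqrt n\|f\|)$, which belongs to $\mathcal F$. Q.E.D.

*Lemma 4:* Let $B$ be finite, let $G$ have full support, and put $\tau=\sqrt{6/m}$. Call a random function $W$ *admissible* if it takes finitely many values in $\mathcal F$, has the same law as $-W$, and is $\tau$-subgaussian in $L_2(G)$. Then

$$U_m\le2\sup_{W\text{ admissible}}E\operatorname{osc}W+2\tau .$$

*Proof:* Sample from $G$, and round each $Y_i$ at random to an adjacent integer, preserving its mean. The conditional second moment after rounding is at most $3$. It thus suffices to treat all models $(Q,\{F_x\})$ in which $Q\in\mathcal F$ and $F_x$ is a law on the integers with mean $Q(x)$ and second moment at most $3$.

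The sample space is now countable. The estimates with values in $\mathcal F$ form a convex set that is compact in the product topology. The risk under each model is convex and continuous on this set. By Fan's minimax theorem [14], the minimax risk of these estimates equals the supremum of the Bayes risks over finitely supported priors on the models.

Fix such a prior. Let $Q'$ be a draw from the posterior, conditionally independent of $Q$ given the data, and put $W=(Q-Q')/2$. Then $W$ is symmetric and has finitely many values in $\mathcal F$. By Jensen's inequality, the posterior mean has risk at most $2E\|W\|_\infty$.

To show that $W$ is subgaussian we use a truncation in the manner of Catoni [15]. The function $\psi(u)=\max(-1,\min(u,1))$ is odd and satisfies $e^{\psi(u)}\le1+u+u^2$. For $g\in L_2(G)$, let

$$R=\sum_{i=1}^m\psi\big(g(X_i)Y_i/m\big).$$

Under each model,

$$Ee^{\pm R}\le\left(1\pm\frac{\langle g,Q\rangle}{m}+\frac{3\|g\|^2}{m^2}\right)^m\le e^{\pm\langle g,Q\rangle+3\|g\|^2/m}.$$

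The data have the same joint law with $Q'$ as with $Q$. Consequently,

$$Ee^{\langle g,W\rangle}\le\left(Ee^{\langle g,Q\rangle-R}\right)^{1/2}\left(Ee^{R-\langle g,Q'\rangle}\right)^{1/2}\le e^{3\|g\|^2/m}.$$

So $W$ is admissible. Finally, $\|W\|_\infty\le\operatorname{osc}W+|\langle1,W\rangle|$ and $E|\langle1,W\rangle|\le\tau$. Q.E.D.

*Proof of Theorems 1–3:* We first reduce to finite $B$. Given $\rho>0$, equicontinuity provides a finite set $B_0\subset B$ and a Borel nearest neighbor map $\pi:B\to B_0$ such that $\|Q-Q\circ\pi\|_\infty\le\rho$ on $\mathcal F$.

A search on $B$ becomes a search on $B_0$ if we observe at $\pi X_t$ in place of $X_t$ and output $\pi X_n^*$. The law of the seed and responses changes by at most $\rho\sqrt n/2$ in total variation. The error therefore increases by at most $\rho(1+\sqrt n)$. In the other direction, an estimate $q$ on $B_0$ extends to $q\circ\pi$ with additional error at most $\rho$. Restriction to $B_0$ preserves C1 and C2 and does not increase $H$. Letting $\rho\to0$, we see that it suffices to prove (2)–(4) for finite $B$.

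Choose searches of lengths $n$ and $m$ whose worst-case errors $\epsilon_n$ and $\epsilon_m$ are arbitrarily close to $S_n$ and $S_m$. Let $G$ be the equal mixture of their two null distributions and the uniform distribution on $B$. Norms and inner products are those of $L_2(G)$, and (5) holds for both searches. Put $\tau=\sqrt{6/m}$.

Let $W$ be admissible, and run the search of length $n$ with $Q=W$. Let $T$ be a function of its record, and let $x(T)$ be a point such that

$$|f(X_n^*)-f(x(T))|\le\eta\qquad\text{for all }f\in\mathcal F.$$

The choice $T=T_n$, $x(T)=X_n^*$, $\eta=0$ is always available. The function $W'=E\{W\mid T\}$ belongs to $\mathcal F$. By symmetry and the error guarantee,

$$E\operatorname{osc}W=-2E\min W\le2\epsilon_n-2EW(X_n^*)\le2\epsilon_n+2\eta-2EW'(x(T)).$$

Now $-W'(x(T))\le\operatorname{osc}W'-\langle1,W'\rangle$, and the last term has mean zero. Applying (5) to $W'$, and then Lemma 1, we obtain

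$$E\operatorname{osc}W\le10\epsilon_n+2\eta+32\,\epsilon_n\tau\sqrt{2nI(W;T)}. \tag{6}$$

It remains to bound the information.

For Theorem 1, put $\beta=4\epsilon_m$ and $\Lambda=16\epsilon_m\sqrt m+1$. By (5) for the search of length $m$,

$$|f(x)|\le\operatorname{osc}f+\|f\|\le\beta+\Lambda\|f\|,\qquad f\in\mathcal F.$$

We use the duality familiar from optimal recovery [16]. For each $x$, the bilinear minimax theorem gives

$$\min_{\|v\|\le\Lambda}\ \max_{f\in\mathcal F}\big(f(x)-\langle v,f\rangle\big)=\max_{f\in\mathcal F}\big(f(x)-\Lambda\|f\|\big)\le\beta .$$

Since $\mathcal F$ is balanced, a minimizer $v_x$ satisfies $|f(x)-\langle v_x,f\rangle|\le\beta$ on $\mathcal F$. Lemma 2, with $\xi=W$, yields

$$\sqrt{2nI(W;T_n)}\le n(\sqrt2\tau\Lambda+\beta)\le n\,(60\epsilon_m+4m^{-1/2}).$$

Insert this in (6) with $\eta=0$, and use $n\le m$ and Lemma 4. This proves (2). The rate follows with $n=\lceil m^{1/2+a}\rceil$.

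For Theorem 2, $\mathcal F$ is the unit ball of a finite-dimensional Hilbert space $\mathcal H$. Choose an orthonormal basis $\{\phi_i\}$ of $\mathcal H$ that is also orthogonal in $L_2(G)$. Let $\Pi$ be the orthogonal projection in $L_2(G)$ onto the span of those $\phi_i$ with $\|\phi_i\|^2>1/n$. Both $\Pi$ and $1-\Pi$ map $\mathcal F$ into itself.

For $f\in\mathcal F$ we have $\|f-\Pi f\|\le n^{-1/2}$, so that $\operatorname{osc}(f-\Pi f)\le20\epsilon_n$ by (5). A nonzero $f$ in the range of $\Pi$ satisfies $\|f\|_{\mathcal H}\le\sqrt n\|f\|$. Applying (5) to $f/(\sqrt n\|f\|)$ gives

$$|f(x)|\le\Lambda\|f\|,\qquad\Lambda=20\epsilon_n\sqrt n+1 .$$

On the range of $\Pi$, evaluation at $x$ is therefore the inner product with a vector of norm at most $\Lambda$. The function $\Pi W$ is admissible, and Lemma 2 applies to it with $\beta=0$. Using (6) for $\Pi W$, we get

$$E\operatorname{osc}W\le30\epsilon_n+32\sqrt2\,\epsilon_n\tau^2n\Lambda .$$

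With Lemma 4 and $n\le m$, this proves (3). The rate follows with $n=\lceil m^{2/(3-2a)}\rceil$.

For Theorem 3, take a partition attaining $H(\eta)$. Let $T$ be the cell containing $X_n^*$, and let $x(T)$ be a fixed point of that cell. Then $I(W;T)\le H(\eta)$, and (4) follows from (6) and Lemma 4. The rate follows with $n=\lceil m^{1/(1+a\gamma)}\rceil$ and $\eta=n^{-a}$. Q.E.D.

Two more lemmas are needed for the examples. The first estimates a norm at a cost that does not depend on the dimension.

*Lemma 5:* Let $0<\delta\le1$ be known, and let $s\ge1$. Suppose we can draw independent random points $X$ for which $\xi=Q(X)/\delta$ satisfies

$$E\xi^2=\nu^2\le1,\qquad E\xi^4\le3\nu^2 .$$

Then $\nu$ can be estimated with mean absolute error at most $22/s$ from $O(\delta^{-2}s^2\log^2(2s))$ observations.

*Proof:* We may round $s$ up to $2^J$. Put $L=32(J+1)$. By repeated observation at $X$, we can measure $\xi$ with a normal error of variance $v\le1$ at a cost of at most $2/(\delta^2v)$. Artificial noise can be added to make the variance exact.

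A *trial of level $j$* draws a fresh $X$ and makes measurements $\xi+z_0,\dots,\xi+z_j$, where $z_i$ has variance $4^{-i}/L$. It makes two further measurements $\xi+\zeta$ and $\xi+\zeta'$, each with error variance $4^{-j}$. Its value $R_j$ is $(\xi+\zeta)(\xi+\zeta')$ on the event

$$C_j=\{|\xi+z_i|\le2^{-i}\text{ for }i<j,\ \ |\xi+z_j|>2^{-j}\},$$

and zero otherwise. For $j=0,\dots,J$, average $4^{J-j}$ independent trials of level $j$, and let $R$ be the sum of these averages. Truncate $R$ to $[0,1]$, and let $\hat\nu$ be the square root of the result. The total cost is $O(\delta^{-2}4^J(J+1)^2)$.

For the analysis, truncate each $z_i$ to $[-2^{-i-1},2^{-i-1}]$. The probability that this changes any trial is at most $\frac83(J+1)4^Je^{-L/8}\le1/s$. So it changes $E|\hat\nu-\nu|$ by at most $1/s$.

To compute moments, define all the $C_j$ from one vector $(\xi,z_0,\dots,z_J)$. They are then disjoint. Outside their union, $|\xi|\le3/(2s)$. Since $ER_j=E\{\xi^2;C_j\}$, we have $|ER-\nu^2|\le3/s^2$.

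On $C_j$ we have $|\xi|>2^{-j-1}$, and hence

$$ER_j^2=E\{(\xi^2+4^{-j})^2;C_j\}\le25E\{\xi^4;C_j\}.$$

For $j=0$ this is at most $75\nu^2$. For $j\ge1$ we also have $|\xi|\le3\cdot2^{-j}$ on $C_j$, so it is at most $225\cdot4^{-j}E\{\xi^2;C_j\}$. It follows that $\operatorname{Var}R\le300\nu^2/s^2$ and

$$E|R-\nu^2|\le18\nu/s+3/s^2 .$$

If $\nu\ge1/s$, use $|\hat\nu-\nu|\le|R-\nu^2|/\nu$. Otherwise use $|\hat\nu-\nu|\le|R-\nu^2|^{1/2}$. In both cases the mean error is at most $21/s$. Q.E.D.

The next lemma is a form of the elimination method of [17].

*Lemma 6:* Suppose that, for each $r\ge1$, any one of $k$ unknown numbers can be estimated afresh with mean absolute error at most $\eta(4/5)^r$ at a cost of at most $c(7/4)^r$. Then, at total cost $O(kc)$, one can select a number whose expected excess over the smallest is at most $8\eta$.

*Proof:* Add duplicates until the number of entries is a power of two, and hold a knockout tournament. Use the estimates of index $r$ in round $r$, and let the smaller estimate win. The cost is at most $\sum_r4kc(7/8)^r$.

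Follow the path in the tournament tree from a smallest entry to the root. In round $r$, the value carried along this path increases by at most the sum of two estimation errors. The expected total increase is at most $2\eta\sum_{r\ge1}(4/5)^r=8\eta$. Q.E.D.

*Proof of Theorem 4:* Constants in this proof may depend on $a$ and $\gamma$. Put $p=1/a-2$. Then

$$1/b=2+p+\gamma,\qquad\gamma_1=\frac{p(p+2)}{p+4}<p,\qquad\gamma_2=\frac p2 .$$

*The classes.* Let $\kappa=\max(\gamma,p-\gamma)$. For each level $l=1,2,\dots$, define

$$\Delta=2^{-l},\qquad h=\lceil\Delta^{-\gamma}\rceil,\qquad k=\lceil\Delta^{-\kappa}\rceil,\qquad\delta=\Delta^{1+(p-\kappa)/2}.$$

We usually suppress the dependence of these numbers on $l$. They satisfy

$$h\le k,\qquad\frac{\Delta}{\sqrt h}\le\delta\le\Delta,\qquad\frac\delta\Delta\to0,\qquad\frac k{\delta^2}\asymp\Delta^{-2-p},\qquad kh=O(\delta^{-p}). \tag{7}$$

The first four relations follow from $\gamma\le\kappa$ and $0<p-\kappa\le\gamma$. The last requires $\kappa+\gamma\le p+p(p-\kappa)/2$. This is clear if $\kappa=p-\gamma$, and it is equivalent to $\gamma\le\gamma_1$ if $\kappa=\gamma$.

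Level $l$ of the domain consists of $k$ disjoint blocks. Each block contains a copy of the unit sphere of $R^h$, whose points we call *targets*, and $h$ isolated points, called *probes*. Let $B$ be the one-point compactification of the disjoint union of all levels, with added point $\infty$. It is compact and metrizable.

Attach a vector $\theta_{lj}\in R^h$ to block $j$ of level $l$. Put $Q(\infty)=0$, and on that block put

$$Q(\text{target }u)=\frac{\Delta}{\sqrt h}\langle u,\theta_{lj}\rangle,\qquad Q(\text{probe }i)=\delta\,\theta_{lj,i}.$$

For part i), let all coordinates of all the $\theta_{lj}$ range freely over $[-1,1]$. Since $|Q|\le2^{-l}$ on level $l$, condition C1 holds.

For part ii), delete the probes, and let the vectors range over

$$\sum_{l,j}\|\theta_{lj}\|^2/h_l\le1 .$$

This is the unit ball for the continuous kernel that equals $\Delta^2\langle u,u'\rangle$ for two targets in the same block and zero otherwise. In this part $\kappa=p-\gamma$, and we redefine $\delta=\Delta/\sqrt h$. This changes $\delta$ by a factor of at most $\sqrt2$ and preserves (7). The target at the $i$th coordinate vector then has the value $\delta\theta_{lj,i}$.

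To bound $H(\eta)$, put $\infty$ and all levels with $\Delta\le\eta/2$ in one cell. Each of the $O(\log(1/\eta))$ other levels needs at most $k(h+(10\Delta/\eta)^h)$ cells. Since $h\log(10\Delta/\eta)=O(\eta^{-\gamma})$ uniformly over these levels, $H(\eta)=O(\eta^{-\gamma})$.

*A sequential search.* Fix $0<\epsilon<1/2$. For each level with $\Delta>\epsilon$, put $t=\Delta/\epsilon$ and $s=t^{1+p/4}$. The minimum over the targets in block $j$ is $-\Delta\nu_j$, where $\nu_j=\|\theta_{lj}\|/\sqrt h\le1$.

Lemma 5 applies to $\nu_j$. In part i), draw a uniform probe from the block, so that $|\xi|\le1$. In part ii), draw a uniform target, so that $E\xi^4\le3\nu_j^4$. Using accuracy parameter $s(5/4)^r$ in round $r$, Lemma 6 selects a block whose $\nu_j$ is within $O(1/s)$ of the largest in expectation. The cost is $O(k\delta^{-2}s^2\log^2(2s))$.

Estimate each coordinate of the selected vector $\theta$ with variance at most $s^{-2}$, at total cost $O(h\delta^{-2}s^2)$. Call the estimate $\hat\theta$, and take the target $u=-\hat\theta/\|\hat\theta\|$ as a candidate. We have

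$$\langle u,\theta\rangle\le-\|\theta\|+2\|\hat\theta-\theta\|,\qquad E\|\hat\theta-\theta\|\le\sqrt h/s .$$

The expected excess of this candidate over the best target of the level is therefore $O(\Delta/s)=O(\epsilon t^{-p/4})$. By (7), the cost for the level is

$$O\big(\epsilon^{-2-p}\,t^{-p/2}\log^2(2t)\big).$$

In part i) we must also search the probes. For each level with $\delta>\epsilon$, put $t'=\delta/\epsilon$. Lemma 6, applied with sample means to the $kh$ probes, gives a candidate with expected excess $O(\epsilon(t')^{-p/4})$ over the best probe. By the last relation in (7), the cost is

$$O\big(kh\,\epsilon^{-2}(t')^{p/2}\big)=O\big(\epsilon^{-2-p}(t')^{-p/2}\big).$$

As the level varies, $t$ and $t'$ run through geometric progressions of numbers greater than one. Hence the expected excesses sum to $O(\epsilon)$, and the costs sum to $O(\epsilon^{-2-p})$.

Every point not covered by these searches has $Q\ge Q(\infty)-\epsilon$. A last tournament among $\infty$ and the $O(\log(1/\epsilon))$ candidates has error $O(\epsilon)$ and costs $O(\epsilon^{-2}\log(1/\epsilon))$. Altogether we reach error $O(\epsilon)$ with $O(\epsilon^{-1/a})$ observations. Thus $S_n=O(n^{-a})$. By Theorem 3 and (1), each of $U_n$, $N_n$, and $A_n$ is $O(n^{-b})$.

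*The lower bound for $N_m$.* Take the first level for which $kh/\delta^2\ge16m$. By (7), $\Delta\asymp m^{-b}$. Choose a block $J$ of this level uniformly. Let $\theta_{lJ}=\sigma$ be uniform on $\{-1,1\}^h$, and let all other vectors be zero. The resulting $Q$ belongs to the class in either part, and $\min Q=-\Delta$. The vector $\sigma$ is 1-subgaussian.

For a nonsequential procedure, let $m_j$ be the number of observations in block $j$. Condition on the seed and on $J$. At each point of block $J$, the mean of $Q^2$ is at most $\delta^2$ by (7). Comparison with the law of pure noise shows that the observations carry at most $m_J\delta^2/2$ nats about $\sigma$. Put $\sigma'=E\{\sigma\mid T_m,J\}$. By Lemma 1,

$$E\|\sigma'\|^2\le\delta^2Em_J\le m\delta^2/k\le h/16 .$$

Whatever point is selected,

$$E\{Q(X_m^*)\mid T_m,J\}\ge-\delta-\Delta\|\sigma'\|/\sqrt h .$$

Hence $N_m\ge3\Delta/4-\delta\ge\Delta/2$ for large $m$. By (1), $U_m\ge\Delta/4$ as well.

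*The lower bound for $A_m$ in part i).* At the same level, let all $kh$ coordinates form a uniform sign vector $\sigma$, and let the other levels vanish. The resulting function has the form $Q_\sigma(x)=\langle v_x,\sigma\rangle$ with $\|v_x\|\le\delta$. By Lemma 2, every sequential procedure has

$$I(\sigma;T_m)\le m\delta^2\le kh/16 .$$

Given $q_m$, let $\hat\sigma$ be a sign vector minimizing $\|q_m-Q_{\hat\sigma}\|_\infty$. Taking the supremum over the targets, we find

$$2\|q_m-Q_\sigma\|_\infty\ge\|Q_{\hat\sigma}-Q_\sigma\|_\infty\ge\frac{\Delta\|\hat\sigma-\sigma\|}{\sqrt{kh}}\ge\Delta\left(1-\frac{\langle\hat\sigma,\sigma\rangle}{kh}\right).$$

Lemma 1 gives $E\langle\hat\sigma,\sigma\rangle\le kh/\sqrt8$. Therefore $A_m\ge\Delta/4$.

*The lower bound for $S_n$.* Apply (4) with $m=\lceil n^{1+a\gamma}\rceil$ and $\eta=c_0m^{-b}$. If $c_0$ is a small enough constant and $n$ is large, the last two terms account for at most half of $U_m$, because $b<1/2$. Also $nH(\eta)/m$ is bounded. Thus $S_n$ is at least a constant multiple of $m^{-b}\asymp n^{-a}$. Q.E.D.

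*Proof of Theorem 5:* Let $b$ be the exponent given by Theorem 1 or Theorem 2. For each $j\ge1$, choose a distribution $G^{(j)}$ and an estimate based on $2^j$ observations from it with worst-case risk at most $C2^{-jb}$. Composing with a fine nearest neighbor map, we may assume that the estimate is constant on the cells of a finite partition. It then has a measurable minimizer. Let

$$G=\frac6{\pi^2}\sum_{j\ge1}j^{-2}G^{(j)} .$$

Label each observation by its mixture component. If the label is not recorded, draw it from its conditional distribution given $X_i$.

Put $n_j=j^52^j$. By Chebyshev's inequality, the probabilities that fewer than $j^22^j$ of the first $n_j$ observations have label $j$ are summable. On that exceptional event use the zero estimate. Otherwise form $j^2$ estimates from disjoint groups of $2^j$ such observations. Given the labels, these estimates are independent, and each is within $r_j=4C2^{-jb}$ of $Q$ with probability at least $3/4$. By Hoeffding's inequality, more than half of them are within $r_j$, except with probability at most $e^{-j^2/8}$.

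Following [18], select the estimate that is the center of the smallest supremum norm ball containing more than half of the estimates. On the event just described, this ball has radius at most $2r_j$ and contains an estimate within $r_j$ of $Q$. The selected estimate is thus within $3r_j$ of $Q$.

Use this estimate as $q_n$ for $n_j\le n<n_{j+1}$. By the Borel–Cantelli lemma,

$$\|q_n-Q\|_\infty=O\big(n^{-b}\log^{5b}n\big)$$

with probability one. The assertion about $X_n^*$ follows from $Q(X_n^*)-\min Q\le2\|q_n-Q\|_\infty$. Q.E.D.
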